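# The Exact Width of Parallel Layer Normalization for Univariate Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many groups a shallow network with parallel layer normalization (a PLN-Net) needs to approximate Lipschitz functions on $[0,1]$. Ni et al. (2025) showed that $\lfloor L/(2\epsilon)\rfloor+1$ groups bring every $L$-Lipschitz function within error less than $\epsilon$. We prove that, for every norm size at least three, the least such number is exactly $\lfloor L/(4\epsilon)+1/2\rfloor$. More precisely, $N$ groups achieve error $\|\hat f'\|_{L^{3/2}}/(4N+2)$ up to an arbitrarily small excess. A sawtooth gives equality for every $N$, and the exponent $3/2$ cannot be lowered. We also obtain the exact error for every concave modulus of continuity and the sharp asymptotic constant for every integer order of smoothness. The results extend to RMSNorm.

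## 1. Introduction

A universal approximation theorem guarantees that some network of a given type is close to a target. Its quantitative form asks for the smallest such network. For networks with free hidden weights, the answer is usually known only up to a constant factor.

Layer Normalization (LN) (Ba et al., 2016) is nonlinear, so it can replace an activation function. Ni et al. (2025) proved that one LN between two linear layers is not universal, while several LNs in parallel are. Their Theorem 4.2 approximates any $L$-Lipschitz function on $[0,1]$ with $\lfloor L/(2\epsilon)\rfloor+1$ groups. It uses each group as a sign function, whatever the norm size $n_s$, and has no matching lower bound.

We solve this extremal problem for all $n_s$, $N$ and $\epsilon$ (Theorem 4.1).

| | Worst-case error with $N$ groups | Groups for error $<\epsilon$ |
|---|---|---|
| Ni et al. (2025), $n_s\ge2$ | at most $L/(2N)$ | at most $\lfloor L/(2\epsilon)\rfloor+1$ |
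| This paper, $n_s=2$ | exactly $L/(2N+2)$ | exactly $\lfloor L/(2\epsilon)\rfloor$ |
| This paper, $n_s\ge3$ | exactly $L/(4N+2)$ | exactly $\lfloor L/(4\epsilon)+1/2\rfloor$ |

The hypothesis can also be weakened. For $n_s\ge3$, the Lipschitz constant may be replaced by the $L^p$ norm of the derivative if and only if $p\ge3/2$. For smaller $p$ we find the sharp asymptotic constant (Theorem 4.2). The main work is the upper bound, which comes from an alternation theorem for best PLN approximants.

In addition, we treat general continuous functions (Corollary 5.1), show that each fixed Lipschitz target needs only $o(1/\epsilon)$ groups (Corollary 5.2), and identify the sharp constant in the rate $N^{-s}$ for smoother targets (Theorem 5.1).

## 2. Related Work

Density of shallow networks goes back to Cybenko (1989) and Hornik (1991). Mhaskar (1996) obtained the rate $N^{-s/d}$ by simulating polynomials, and Goebbels (2018) showed that such orders are sharp in one dimension for several activations. Exact constants are classical for trigonometric and spline approximation (Korneichuk, 1991). Our argument borrows the pattern of the alternation theorem for rational functions and varisolvent families (see Braess, 1986), and the standard properties of isotonic regression (Barlow et al., 1972).

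On the side of normalization, Ni et al. (2024) studied classification by deep LN-Nets. Ni et al. (2025), the closest work, introduced PLN-Nets and also transferred the rate $N^{-s/d}$ to them, with an unspecified constant. Ni et al. (2026) determined the extra width needed when LN is placed next to an ordinary activation.

Our lower bounds rest on recent work in electrostatics. To settle a conjecture of Gabrielov et al. (2007), Duan (2026) and Oliveira (2026) independently proved a zero bound. In the case we need, it says that a nonzero sum of $N$ terms of the form (affine)/(positive quadratic)$^{3/2}$ has at most $2N-1$ real zeros. Binyamini et al. (2026) gave related estimates. The Lipschitz lower bound is a short consequence of this theorem. The upper bound needs a version in which the quadratics can collide and degenerate, which we prove by Oliveira's method of an auxiliary potential.

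## 3. Preliminary and Notations

We write $\hat f$ for a target on $[0,1]$ and $f$ for a network. Unless stated otherwise, $\|\cdot\|_p$ is the norm of $L^p([0,1])$.

**Layer Normalization.** For $\mathbf h\in\mathbb R^{n_s}$ with mean $\mu$ and variance $\sigma^2$, let $\mathrm{LN}(\mathbf h)=(\mathbf h-\mu\mathbf 1)/\sigma$, with value $\mathbf 0$ when $\sigma=0$.

**Definition 3.1** (Shallow PLN-Nets). A shallow PLN-Net with $N\ge0$ groups of norm size $n_s$ is a function
$$f(x)=c+\sum_{i=1}^N \mathbf v_i^\top\mathrm{LN}(\mathbf w_ix+\mathbf b_i),\qquad c\in\mathbb R,\quad \mathbf v_i,\mathbf w_i,\mathbf b_i\in\mathbb R^{n_s}.$$
Its width is $n_sN$. These functions form the class $\mathcal F(\mathrm{PLN}(n_s);1,n_sN)$ of Ni et al. (2025).

**Approximation Error.** For $n_s\ge3$, let $E_N(\hat f)$ be the infimum of $\|f-\hat f\|_\infty$ over this class. By Lemma 4.1 below, it does not depend on $n_s$. For $n_s=2$ we write $E_N^{\rm sign}(\hat f)$.

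## 4. Exact Approximation of Univariate Functions

In this section, we first describe what $N$ groups can represent and then determine their approximation error.

### 4.1. The Representation Capacity of $N$ Groups

**Lemma 4.1.** *For $n_s\ge3$, the functions computed by one group are exactly the constants, the sign units $C\,\mathrm{sign}(x-a)$, and the smooth units*
$$\frac{\gamma(x-a)+\beta}{\sqrt{(x-a)^2+b^2}},\qquad a,\beta,\gamma\in\mathbb R,\quad b>0. \tag{1}$$
*For $n_s=2$, they are exactly the constants and the sign units.*

A sum of $N$ such units cannot follow too many oscillations.

**Lemma 4.2.** *Let $\hat f$ be continuous and $\lambda\in\mathbb R$. Suppose the increments of $\hat f(x)-\lambda x$ across $n$ consecutive subintervals of $[0,1]$ alternate in sign and have size at least $2e$. If $n\ge2N+2$, or if $n\ge2N+1$ and $\lambda=0$, then $E_N(\hat f)\ge e$.*

The proofs are in Appendices A.1 and A.3.

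### 4.2. Optimal Approximation by Shallow PLN-Nets

**Theorem 4.1** (Exact error and width). *For every $N\ge0$ and every absolutely continuous $\hat f$,*
$$E_N(\hat f)\le\frac{\|\hat f'\|_{3/2}}{4N+2}. \tag{2}$$
*Over all $L$-Lipschitz functions,*
$$\max_{\hat f}E_N(\hat f)=\frac{L}{4N+2},\qquad \max_{\hat f}E_N^{\rm sign}(\hat f)=\frac{L}{2N+2}. \tag{3}$$
*Consequently, the least $N$ for which every $L$-Lipschitz function has an $N$-group approximant with error less than $\epsilon$ is $\lfloor L/(4\epsilon)+1/2\rfloor$ if $n_s\ge3$, and $\lfloor L/(2\epsilon)\rfloor$ if $n_s=2$.*

Eqn.2 is one case of a result for all exponents. Let $Z_t$ be a Bernoulli variable with mean $t$, let $1/p+1/q=1$, and put
$$\kappa_p=2\sup_{0<t<1}\|Z_t-t\|_{L^q}.$$

**Theorem 4.2** (Sharp constant for every exponent). *For $1\le p\le\infty$ and $N\ge0$,*
$$\frac{\kappa_p}{4N+4}\le\sup_{\|\hat f'\|_p\le1}E_N(\hat f)\le\frac{\kappa_p}{4N+2}, \tag{4}$$
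*where $\hat f$ ranges over absolutely continuous functions. Moreover, $\kappa_p=1$ if and only if $p\ge3/2$. Hence Eqn.2 fails for all large $N$ if $3/2$ is replaced by any smaller exponent.*

*Proof Sketch.* The upper bound has three steps. Step 1: We enlarge and constrain the class so that a best approximant exists. Say its smooth part uses $k$ groups. Step 2: We show that optimality forces $2(N+k)+1$ alternations. Step 3: The derivative of the smooth part crosses each nonzero level at most $2k$ times, so it can account for at most $2k$ alternations. The target must pay for the other $2N+1$, and isotonic regression gives the exact price.

The complete proofs are in Appendices A.4–A.6.

*Remark* 4.1. As $\epsilon\to0$, the least total width is asymptotic to $L/\epsilon$ for $n_s=2$ and to $n_sL/(4\epsilon)$ for $n_s\ge3$. Norm size three is therefore the most economical.

### 4.3. Extension to RMSNorm and Stabilized LN

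RMSNorm (Zhang & Sennrich, 2019) omits the centering. The proof of Lemma 4.1 then applies with $n_s-1$ coordinates in place of $n_s$, as observed by Ni et al. (2025). All statements about $E_N$ thus hold for parallel RMSNorm with norm size at least two.

They also hold for $n_s\ge3$ when a fixed $\delta>0$ is added to the variance in LN. This is shown in Appendix A.1.

**Summary.** A third coordinate in each group halves the number of groups needed for Lipschitz functions, and further coordinates give no additional gain.

## 5. Approximation of Other Function Classes

We now turn to rougher targets, fixed targets and smoother targets. The proofs are in Appendix B.

**Corollary 5.1** (Sharp Jackson inequality). *Let $\omega$ be a concave modulus of continuity. Over all $\hat f$ with $|\hat f(x)-\hat f(y)|\le\omega(|x-y|)$,*
$$\max_{\hat f}E_N(\hat f)=\frac12\,\omega\Big(\frac1{2N+1}\Big).$$

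The extremal target changes with $N$. For a fixed target the order improves, as in Popov's theorem on rational approximation (see Petrushev & Popov, 1987).

**Corollary 5.2.** *If $\hat f$ is absolutely continuous, then $E_N(\hat f)=o(1/N)$. In contrast, $E^{\rm sign}_N(\hat f)\ge(\max\hat f-\min\hat f)/(2N+2)$.*

Let $\mathcal K_s=\frac4\pi\sum_{j\ge0}(-1)^{j(s+1)}(2j+1)^{-s-1}$ be the Favard constant.

**Theorem 5.1** (Sharp constant for smooth targets). *For every integer $s\ge1$, as $N\to\infty$,*
$$\sup\big\{E_N(\hat f):\hat f\in\mathcal W^{s,\infty}([0,1]),\ \|\hat f^{(s)}\|_\infty\le1\big\}=\frac{\mathcal K_s+o(1)}{(2\pi N)^s}.$$

**Summary.** The worst-case error is known exactly for Hölder classes of order at most one, and asymptotically for every integer order.

## 6. Conclusion

**Conclusions.** We determined the exact number of PLN groups needed for univariate Lipschitz approximation, for every norm size and accuracy. We also found the weakest $L^p$ condition on the derivative under which the same bound holds.

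**Limitations and Future Work.** Our results concern one input dimension and unrestricted weights. The proof of Eqn.2 gives no training algorithm. For $1<p<3/2$ and for $s\ge2$, the constants are sharp only asymptotically.

## References

- Ba, J., Kiros, J., Hinton, G. Layer normalization. arXiv:1607.06450, 2016.
- Barlow, R., Bartholomew, D., Bremner, J., Brunk, H. *Statistical Inference under Order Restrictions*. Wiley, 1972.
- Binyamini, G., Kiro, A., Logunov, A., Novikov, D., Zakharov, D. Estimating the number of real zeros of linear combinations of radicals of polynomials. arXiv:2609.02871, 2026.
- Braess, D. *Nonlinear Approximation Theory*. Springer, 1986.
- Buhmann, M. *Radial Basis Functions*. Cambridge, 2003.
- Cybenko, G. Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems* 2, 1989.
- Duan, X. Critical points of line restrictions of signed point-charge potentials. arXiv:2608.28376, 2026.
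- Gabrielov, A., Novikov, D., Shapiro, B. Mystery of point charges. *Proc. London Math. Soc.* 95, 2007.
- Goebbels, S. On sharpness of error bounds for single hidden layer feedforward neural networks. arXiv:1811.05199, 2018.
- Hornik, K. Approximation capabilities of multilayer feedforward networks. *Neural Networks* 4, 1991.
- Korneichuk, N. *Exact Constants in Approximation Theory*. Cambridge, 1991.
- Mhaskar, H. Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation* 8, 1996.
- Ni, Y., Guo, Y., Jia, J., Huang, L. On the nonlinearity of layer normalization. arXiv:2406.01255, 2024.
- Ni, Y., Guo, Y., Liu, Y., Sun, W., Luo, J., Wu, W., Huang, L. Parallel layer normalization for universal approximation. arXiv:2505.13142, 2025.
- Ni, Y., Guo, Y., Luo, J., Wu, W., Huang, L. Activation-adjacent layer normalization: effects on approximation power. arXiv:2610.21527, 2026.
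- Oliveira, G. Critical points of point charge potentials along lines. arXiv:2609.00336, 2026.
- Petrushev, P., Popov, V. *Rational Approximation of Real Functions*. Cambridge, 1987.
- Zhang, B., Sennrich, R. Root mean square layer normalization. NeurIPS, 2019.

## A. Mathematical Proofs in Section 4

### A.1. Proof of Lemma 4.1

We may center $\mathbf w$ and $\mathbf b$. A group then computes $\sqrt{n_s}\,\mathbf v^\top(\mathbf wx+\mathbf b)/\|\mathbf wx+\mathbf b\|$. If $\mathbf w,\mathbf b$ are dependent, this is a constant or a sign unit, and all of these occur. Dependence is forced when $n_s=2$.

Otherwise the squared denominator is a positive quadratic, which gives Eqn.1. For $n_s\ge3$, take orthonormal centered vectors $\mathbf e_1,\mathbf e_2$. The input $(x-a)\mathbf e_1+b\mathbf e_2$ and a suitable $\mathbf v$ give any $\beta$ and $\gamma$. ∎

**Stabilized LN.** If $\delta$ is added to the variance, every group is a constant or a smooth unit. All smooth units occur, using the input $c\,((x-a)\mathbf e_1+\frac b2\mathbf e_2)$ with $3c^2b^2=4n_s\delta$.

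Dropping sign units does not change $E_N(\hat f)$ for continuous $\hat f$. Indeed, replace $\mathrm{sign}(x-a)$, $a\in(0,1)$, by $(x-a)/\sqrt{(x-a)^2+b^2}$ and let $b\to0$. The new network converges uniformly away from the jumps. Near a jump it lies between the old one-sided limits, up to an arbitrarily small error.

### A.2. The Spaces of Derivatives

A *pole* is a positive semidefinite quadratic form $Q$ on $\mathbb R^2$ with trace one. Write $Q(\theta)$ for its value at $(\cos\theta,\sin\theta)$. The pole is *regular* if it is definite. Otherwise it vanishes at one $\theta$ modulo $\pi$, called a *singular point*.

A *divisor* $D$ is a finite multiset of poles, and its *degree* $|D|$ is its size. It is regular if all its poles are. Divisors of equal degree converge if their poles can be listed so as to converge. If $D$ has distinct poles $Q_i$ with multiplicities $m_i$, let $U_D$ be the space of functions
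$$u(\theta)=\sum_i\frac{P_i(\cos\theta,\sin\theta)}{Q_i(\theta)^{m_i+1/2}},\qquad P_i\text{ a real form of degree }2m_i-1. \tag{5}$$
Then $\dim U_D\le2|D|$, and $U_D$ increases with $D$. Since $u(\theta+\pi)=-u(\theta)$, we count zeros and interpolation nodes modulo $\pi$. They are always understood to be nonsingular points.

A *chart* is a coordinate $x=\tan(\theta-\alpha)$, $|\theta-\alpha|<\pi/2$, where $\alpha+\pi/2$ is not singular. In a chart put $u^*(x)=u(\theta)/(1+x^2)$, so that $u^*dx=u\,d\theta$. The poles become points $z_i$ of the closed upper half-plane, with singular ones real, and Eqn.5 becomes
$$u^*(x)=\sum_i\frac{p_i(x)}{|x-z_i|^{2m_i+1}},\qquad \deg p_i<2m_i. \tag{6}$$
In the standard chart $\alpha=0$, a simple regular pole $a+ib$ gives exactly the derivatives of the units in Eqn.1.

The next lemma adapts the argument of Oliveira (2026) to multiple poles. For distinct real $x_1,\dots,x_M$ and $\mathbf c\in\mathbb R^M\setminus\{0\}$, let
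$$\Phi(z)=\sum_j\frac{c_j}{|z-x_j|},\qquad z=a+ib,\qquad \partial=\tfrac12(\partial_a-i\partial_b).$$
The *multiplicity* of a critical point $z_0$ is the order of vanishing of $\Phi-\Phi(z_0)$, minus one.

**Lemma A.1.**

*(a) Every critical point of $\Phi$ is isolated, and the winding number of $\partial\Phi$ around it equals its multiplicity. The multiplicities sum to at most $M-1$.*

*(b) Suppose no $x_j$ is a pole of $D$. Then $\sum_jc_ju^*(x_j)=0$ for all $u\in U_D$ if and only if each nonreal $z_i$ is critical with multiplicity at least $m_i$, and each real $z_i$ is critical with multiplicity at least $2m_i$.*

*Proof.* (a) The function $\Phi$ is real analytic, nonconstant and even in $b$. Off the real axis it satisfies $\Phi_{aa}+\Phi_{bb}+\Phi_b/b=0$. So at a nonreal point its lowest nonconstant Taylor term is harmonic, of the form $\mathrm{Re}(c(z-z_0)^{l})$. This gives isolation and winding number $l-1$.

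Near a real point $a_0$ carrying no charge, write $z=a_0+\rho e^{it}$. With $\mathsf P_l$ the Legendre polynomials,
$$\Phi=\sum_{l\ge0}\rho^l\,\mathsf P_l(\cos t)\sum_j\frac{c_j}{(x_j-a_0)^l\,|x_j-a_0|}. \tag{7}$$
Near infinity, with $z=\rho e^{it}$, we have $\Phi=\sum_l\rho^{-l-1}\mathsf P_l(\cos t)\sum_jc_jx_j^l$, and not all these moments vanish.

The function $\varphi(t)=\mathsf P_l(\cos t)$ has $2l$ zeros on the circle, all simple, and
$$2\partial\big(\rho^\gamma\varphi(t)\big)=e^{-it}\rho^{\gamma-1}(\gamma\varphi-i\varphi').$$
For $\gamma\ne0$, the last factor never vanishes and crosses the imaginary axis $2l$ times, always with the orientation given by $\mathrm{sign}\,\gamma$. The whole expression therefore has winding number $-1+l\,\mathrm{sign}\,\gamma$.

Applied to leading terms, this gives isolation and winding number $l-1$ at a real critical point. It gives $-1$ around each nonzero charge and at most $-1$ on a large circle. Additivity of winding numbers proves (a).

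(b) For a real pole, compare Eqn.6 with Eqn.7. For a nonreal pole, the form of the lowest Taylor term shows that the multiplicity is at least $m_i$ exactly when $\partial^l\Phi(z_i)=0$ for $1\le l\le m_i$. Now $\partial^l|x-z|^{-1}$ is a nonzero multiple of $(x-z)^{-l}|x-z|^{-1}$. By partial fractions, the real and imaginary parts of these functions span the $i$-th summand of Eqn.6. ∎

**Lemma A.2** (Interpolation and continuity). *Fix $2|D|$ distinct nodes.*

*(a) Evaluation at the nodes is an isomorphism $U_D\to\mathbb R^{2|D|}$.*

*(b) Let $D_n\to D$ and $u_n\in U_{D_n}$. If $u_n$ converges at the nodes, then it converges to an element of $U_D$, locally uniformly off the singular points of $D$.*

*Proof.* (a) Use a chart containing the nodes. If evaluation were not onto, some nonzero $\mathbf c\in\mathbb R^{2|D|}$ would annihilate $U_D$. By Lemma A.1(b) and evenness in $b$, the multiplicities of $\Phi$ would sum to at least $2|D|$. This contradicts Lemma A.1(a).

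(b) Let $u\in U_D$ interpolate the limiting values. Consider points $x_0^{(n)}\to x_0$, where $x_0$ is neither singular nor a node, in a chart containing $x_0$ and the nodes $x_1,\dots,x_{2|D|}$. By dimension, there is a unit vector $\mathbf c^{(n)}$ of charges at $x_0^{(n)},x_1,\dots,x_{2|D|}$ annihilating $U_{D_n}$. Any subsequence has a further subsequence with $\mathbf c^{(n)}\to\mathbf c$. Along it, the potentials $\Phi_n$ converge to $\Phi$ in $C^1$ away from the charges.

On a small circle around $z_i$, the winding numbers of $\partial\Phi_n$ and $\partial\Phi$ eventually agree. By Lemma A.1, the former is at least $m_i$, and at least $2m_i$ if $z_i$ is real. Hence $\mathbf c$ annihilates $U_D$, and $c_0\neq0$ by (a). Solving the linear relations gives $u_n^*(x_0^{(n)})\to u^*(x_0)$.

This proves locally uniform convergence off the nodes and singular points. Repeating the argument with a disjoint set of nodes finishes the proof. ∎

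By (a), the representation in Eqn.5 is unique. So each $u$ has a smallest divisor $D$ with $u\in U_D$, which we call *the divisor of $u$*.

**Lemma A.3** (Signs).

*(a) Let $u\in U_D$, with $D$ regular of degree $k$. In any chart, $u^*$ takes strictly alternating signs at no more than $2k$ points. For $\lambda\ne0$, $u^*-\lambda$ does so at no more than $2k+1$ points.*

*(b) Let $|D|=n\ge1$, with all singular poles simple. Given $2n-1$ distinct nodes, some $w\in U_D$ vanishes exactly at the nodes and changes sign there and nowhere else. At each singular point $a$, the coefficient of $|x-a|^{-3}$ in $w^*$ is nonzero and has the sign of $w$ near $a$.*

*Proof.* (a) The first claim follows from Lemma A.2(a). Suppose $u^*-\lambda$ alternates at $2k+2$ points. The first and last signs differ, and $u^*-\lambda\to-\lambda$ at $\pm\infty$, so it alternates at $2k+3$ points. For large $R$, so does $u^*-\lambda(1+x^2/R^2)^{-3/2}$. This function has $2k+2$ zeros and a divisor of degree at most $k+1$, which is impossible.

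(b) Let $w$ vanish at the nodes and equal $1$ at one further node. It has no other zeros.

Suppose first that $D$ is regular and that $w$ keeps its sign at a zero $\theta_1$. Take $w_1\in U_D$ equal to $1$ at $\theta_1$ and to $0$ at the other zeros. For small $\eta$ of suitable sign, $w-\eta w_1$ is nonzero and has $2n$ zeros, a contradiction.

For general $D$, approximate by regular divisors. By Lemma A.2(b), $w$ inherits their common sign pattern. Near a singular point,
$$w^*(x)=\frac{\lambda-\beta(x-a)}{|x-a|^3}+O(1),$$
and $w$ has the same sign on both sides. If $\lambda=0$, this forces $\beta=0$. Then $w$ has a divisor of degree at most $n-1$ and too many zeros. ∎

**Lemma A.4** (Tangent directions). *Let $u$ have regular divisor $D$, and let $B$ be a regular divisor disjoint from $D$. For every $w\in U_{2D+B}$ there are functions $u_t$, with regular divisors of degree at most $|D|+|B|$, such that $(u_t-u)/t\to w$ uniformly as $t\to0$.*

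*Proof.* Let $k=|D|$ and $l=|B|$. If $k=0$, take $u_t=tw$. Otherwise consider pairs $(D',u')$ with $|D'|=k$, $D'$ regular and $u'\in U_{D'+B}$. As coordinates, use the coefficients of the monic complex polynomial whose roots are the poles of $D'$, and the values of $u'$ at $2(k+l)$ nodes. The pairs form a manifold of dimension $4k+2l$, and $u'$ depends continuously on the coordinates by Lemma A.2(b).

Near $(D,u)$, the divisor of $u'$ contains $D'$. If not, Lemma A.2(b) would place $u$ in $U_{D''+B}$ for a proper subdivisor $D''$ of $D$. Also $D'$ is disjoint from $B$. Thus $u'$ determines $D'$.

Evaluate $u'$ at $4k+2l$ fixed nodes. This map is injective near $(D,u)$, because the difference of two such functions has a divisor of degree at most $2k+l$. By invariance of domain, it is a local homeomorphism. So there are pairs $(D_t,u_t)\to(D,u)$ with $u_t=u+tw$ at the nodes. Finally, $(u_t-u)/t\in U_{D_t+D+B}$ agrees with $w$ at the nodes, and Lemma A.2(b) applies. ∎

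### A.3. Proof of Lemma 4.2

Suppose $\|f-\hat f\|_\infty<e$. Move the endpoints of the intervals slightly to continuity points of $f$. Then $f(x)-\lambda x$ has $n$ strictly alternating increments. This persists when each sign unit is replaced by a sufficiently steep smooth unit. By the mean value theorem, $f'-\lambda$ then alternates at $n$ points, contradicting Lemma A.3(a). ∎

### A.4. An Alternation Theorem

Use the standard chart, in which $[0,1]$ is the arc $[0,\pi/4]$, and let $O=[-\pi/2,\pi/2)\setminus(0,\pi/4)$. Fix $N\ge1$, $K>0$, and a nonconstant polynomial $\hat f$ with $E_N(\hat f)>0$.

Let $\mathcal G_K$ consist of the functions
$$g=G+S,\qquad G(x)=\int_0^xu^*,\qquad S(x)=c+\sum_{i=1}^{\ell}C_i\,\mathrm{sign}(x-a_i),$$
where $0<a_1<\dots<a_\ell<1$, all $C_i\ne0$, $u$ has a regular divisor of degree at most $N-\ell$, and $|u|\le K$ on $O$.

By splitting multiple poles and applying Lemma A.2(b), each $g$ is a uniform limit of $N$-group networks. Hence
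$$e:=\inf_{g\in\mathcal G_K}\|\hat f-g\|_\infty\ge E_N(\hat f)>0.$$

**Lemma A.5.** *This infimum is attained.*

*Proof.* Take a minimizing sequence $g_n$. It is uniformly bounded, and each $g_n$ is continuous and monotone on each of at most $3N+1$ intervals. So $\int_0^1|u_n^*|$ is bounded.

Pass to a subsequence along which the degree and the number of jumps are fixed, the divisors converge to some $D$, and the jump locations converge. Since $|u_n|\le K$ on $O$, we may also assume convergence at $2|D|$ nodes in $O$. By Lemma A.2(b), $u_n\to u\in U_D$ off the singular points.

By Fatou's lemma and the bound on $O$, $u$ is integrable over a period. A nonzero singular term in Eqn.6 is not integrable. So $u$ uses only the regular poles of $D$, and $|u|\le K$ on $O$.

Remove from $[0,1]$ the singular points and the limiting jump locations. On each remaining component, a subsequence of $g_n$ converges to a primitive of $u^*$. Every new jump is paid for by a pole that became singular. The limit therefore lies in $\mathcal G_K$ and has error $e$. ∎

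**Lemma A.6** (Alternation). *There is a function $u$ with regular divisor of degree $k\le N$, and a sequence of $2(N+k)+1$ distinct items with alternating signs $\varepsilon_j=\pm1$. The items run from left to right in $[-\pi/2,\pi/2)$ and meet at most at endpoints. Each is one of the following:*

- *an interval in $[0,1]$ across which $\varepsilon_j(\hat f-G)$ increases by at least $2e$, where $G'=u^*$;*
- *a point $\theta\in O$ with $u(\theta)=-\varepsilon_jK$.*

*Proof.* Choose a minimizer $g=G+S$ with the fewest jumps. Let $D$ be the divisor of $u$, and put $k=|D|$, $F=\hat f-G$ and $r=\hat f-g$. Define
$$X=\{x\in[0,1]\setminus\{a_1,\dots,a_\ell\}:|r(x)|=e\},\qquad Y=\{\theta\in O:|u(\theta)|=K\}.$$
The analytic function $F$ is nonconstant, since $\hat f'$ is a nonzero polynomial and $u^*\to0$ at infinity. So $X$ is finite. The set $Y$ is finite because $u$ is analytic and antiperiodic.

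Let $A$ be the divisor of simple singular poles at the $a_i$. Choose a regular divisor $B$ of degree $N-k-\ell$, disjoint from $D$. Then $2D+B+A$ has degree $N+k$, and each $w\in U_{2D+B+A}$ has the form
$$w^*=w_0^*+\sum_i\frac{\lambda_i-\beta_i(x-a_i)}{|x-a_i|^3},\qquad w_0\in U_{2D+B}.$$
The general primitive of $w^*$ on $[0,1]\setminus\{a_1,\dots,a_\ell\}$ is
$$h(x)=c_0+\int_0^xw_0^*+\sum_i\Big[\gamma_i\,\mathrm{sign}(x-a_i)+\frac{\beta_i}{|x-a_i|}-\frac{\lambda_i\,\mathrm{sign}(x-a_i)}{2(x-a_i)^2}\Big].$$

**Step 1: There is no direction of improvement.** We claim that no pair $(w,h)$ satisfies
$$rh>0\text{ on }X,\qquad -uw>0\text{ on }Y,\qquad C_i\lambda_i>0\text{ for all }i. \tag{8}$$
Suppose one does. Take $u_t$ from Lemma A.4 for the direction $w_0$. For $t>0$ put $b_i^2=t\lambda_i/C_i$ and
$$g_t(x)=c+tc_0+\int_0^xu_t^*+\sum_i\frac{(C_i+t\gamma_i)(x-a_i)+t\beta_i}{\sqrt{(x-a_i)^2+b_i^2}}.$$
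Its derivative has a regular divisor of degree at most $N$. Direct expansion gives $dg_t/d\theta=u+tw+o(t)$ uniformly on $O$. By Eqn.8 and compactness, $g_t\in\mathcal G_K$ for small $t$.

Likewise, $g_t=g+th+o(t)$ uniformly on any compact subset of $[0,1]$ avoiding the jumps. On such a set, $|\hat f-g_t|<e$ for small $t$.

It remains to look near a jump $a$; we drop its index. By symmetry, take $C>0$ and $x=a-d$ with $0\le d\le d_0$, reading $g(a)$ as $g(a-)$. Put $\rho=\sqrt{d^2+b^2}$. Since $1-d/\rho\ge b^2/(2\rho^2)$,
$$g_t(x)-g(x)=C\Big(1-\frac d\rho\Big)+\frac{t\beta}{\rho}+O(t)\ \ge\ t\Big(\frac{\lambda}{2\rho^2}-\frac{|\beta|}{\rho}-O(1)\Big).$$
This is positive once $d_0$ and $t$ are small, so $\hat f-g_t<r\le e$.

In the other direction, $t/\rho\le t/b\to0$, so $g_t-g\le C+o(1)$. Also $r(a-)=r(a+)+2C\ge2C-e$. Hence $\hat f-g_t>-e$ for small $d_0$ and $t$. Thus $\|\hat f-g_t\|_\infty<e$, a contradiction.

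**Step 2: A dual relation.** Gordan's theorem says that if finitely many linear functionals cannot all be made positive, then a nontrivial nonnegative combination of them vanishes. It gives numbers $\mu_x,\nu_\theta,\tau_i$, not all zero, with
$$\sum_{x\in X}\mu_xh(x)+\sum_{\theta\in Y}\nu_\theta w(\theta)+\sum_i\tau_i\lambda_i=0\quad\text{for all }(w,h).$$
When nonzero, they have the signs of $r(x)$, $-u(\theta)$ and $C_i$, respectively.

The jumps cut $[0,1]$ into closed pieces $\Pi_0,\dots,\Pi_\ell$. Taking $w=0$ shows that the $\mu_x$ sum to zero on each piece. So the step function $m(x)=\sum_{x'>x}\mu_{x'}$ vanishes outside $[0,1]$ and near each jump, and
$$\int_0^1mw^*\,dx+\sum_\theta\nu_\theta w(\theta)+\sum_i\tau_i\lambda_i=0\quad\text{for all }w\in U_{2D+B+A}. \tag{9}$$

**Step 3: Counting signs.** List from left to right the maximal intervals on which $m$ has a constant nonzero sign, the points with $\nu_\theta\ne0$, and the jumps with $\tau_i\ne0$. Give each entry the sign of $m$, $\nu_\theta$ or $\tau_i$. The list is nonempty.

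Suppose it has fewer than $2(N+k)$ sign changes. Put a node between each two neighbors of opposite sign, strictly between them unless they touch. Add nodes between the last entry and $\pi/2$ until there are $2(N+k)-1$.

Up to a global sign, the function $w$ from Lemma A.3(b) makes every term of Eqn.9 nonnegative. Intervals and jumps contribute strictly positive terms. So does each point that touches no interval. This contradicts Eqn.9, so the list has an alternating sublist of length $2(N+k)+1$.

**Step 4: Turning jumps into intervals.** An interval of sign $+$ starts where $\mu_x<0$ and ends where $\mu_x>0$. So it runs from a minimum point to a maximum point of $F$ on one piece, and $F$ increases by $2e$. The reverse holds for sign $-$.

Consider a jump $a_i$ in the sublist, say with $C_i>0$. The oscillation of $F$ on $\Pi_{i-1}\cup\Pi_i$ exceeds $2e$. Otherwise one constant could replace $S$ there, giving a minimizer with fewer jumps. The oscillation on each piece is at most $2e$, and $\max_{\Pi_{i-1}}F-\min_{\Pi_i}F\le2e-2C_i$. Therefore
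$$\max_{\Pi_i}F-\min_{\Pi_{i-1}}F>2e.$$
Replace the jump by an interval from a minimum point on $\Pi_{i-1}$ to a maximum point on $\Pi_i$. Treat $C_i<0$ symmetrically.

These intervals can be chosen without overlap. If the facing ends of two neighbors belong to different pieces, they are already in order. If they belong to the same piece, they are both maximum points or both minimum points, because the signs alternate. When one of them comes from a jump, we choose it equal to the other. ∎

### A.5. Proof of Theorem 4.2

**The constant.** For $q<\infty$ we have $\|Z_t-t\|_{L^q}^q=t(1-t)^q+(1-t)t^q$. Taking $t=1/2$ gives $\kappa_p\ge1$.

For $q=3$, the expression is $v(1-2v)$ with $v=t(1-t)$, which is at most $1/8$. By monotonicity of norms, $\kappa_p=1$ for $q\le3$, that is, for $p\ge3/2$.

For $t=(1+y)/2$, the expression is $2^{-q}\big(1+\tfrac12q(q-3)y^2+O(y^4)\big)$. So $\kappa_p>1$ for $3<q<\infty$. Finally, $\kappa_1=2$.

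**The upper bound.** The case $N=0$ is immediate, and $p=\infty$ follows from $p=2$. By density, we may assume that $\hat f$ is a nonconstant polynomial with $E_N(\hat f)>0$.

**Step 1: Choosing a chart.** Fix $0<\delta<\pi/4$. For $\alpha\in[0,\delta]$, let $\hat f_\alpha$ be the target written in the coordinate $y=\tan(\theta-\alpha)$, on the corresponding interval $I_\alpha$. Choose $K$ so large that
$$K':=K\sin^2\frac{\delta}{8N+4}$$
exceeds the Lipschitz constants of all the $\hat f_\alpha$. Apply Lemma A.6.

There are at most $4N+1$ point items. So for some $\alpha\in(0,\delta)$, the point $\alpha-\pi/2$ has distance at least $\delta/(8N+4)$ from all of them, modulo $\pi$. Use this chart. Point items to the left of $\alpha-\pi/2$ are shifted by $\pi$ to the end of the sequence, and their signs are reversed. The number of items is odd, so the signs still alternate.

For an interval item, let $\Delta_j$ be its length in $y$, let $d_j$ be the increment of the target, and let $\sigma_j$ be the mean of $u^*$ on it. Then
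$$\varepsilon_j(d_j-\sigma_j\Delta_j)\ge2e, \tag{10}$$
and in particular $\varepsilon_j\sigma_j<K'$. For a point item, let $\sigma_j$ be the value of $u^*$ there, so that $\varepsilon_j\sigma_j\le-K'$. By the mean value theorem, the $\sigma_j$ are values of $u^*$ at strictly increasing points.

**Step 2: The network accounts for at most $2k$ items.** For $\lambda>0$, the set $\{j:\sigma_j>\lambda\}$ consists of at most $k$ runs of consecutive indices. Otherwise, after a slight increase of $\lambda$, the function $u^*-\lambda$ would alternate at $2k+3$ points, counting two near $\pm\infty$. This contradicts Lemma A.3(a). The same holds for $\{j:\sigma_j<-\lambda\}$. On each run, $|\sum\varepsilon_j|\le1$.

Let $\psi$ be nondecreasing, with $\psi(0)=0$ and $|\psi|\le1$, and write $\psi_j=\psi(\sigma_j)$. Then
$$\sum_j\varepsilon_j\psi_j=\int_0^1\Big(\sum_{\psi_j>t}\varepsilon_j-\sum_{\psi_j<-t}\varepsilon_j\Big)dt\ge-2k.$$
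There are $2(N+k)+1$ items, so
$$\sum_j(1+\varepsilon_j\psi_j)\ge2N+1. \tag{11}$$

**Step 3: Choosing $\psi$.** Let $J=\{j:|\sigma_j|<K'\}$, which contains only interval items. For $j\notin J$ put $\psi_j=\mathrm{sign}\,\sigma_j=-\varepsilon_j$. These indices contribute nothing to Eqn.11.

On $J$, choose $\psi$ to minimize $\sum_{j\in J}\Delta_j(\varepsilon_j+\psi_j)^2$ among nondecreasing functions with $\psi(0)=0$. The minimizer has three properties.

1. Truncation shows that $|\psi_j|\le1$. So the two choices combine into an admissible $\psi$.
2. We may add $t\sigma$ to $\psi(\sigma)$ for $t\ge0$. Hence $\sum_{j\in J}\Delta_j(\varepsilon_j+\psi_j)\sigma_j\ge0$.
3. Each nonzero value $c$ of $\psi$ on $J$ can be moved slightly in either direction. Hence $\varepsilon_j+c$ has mean zero on $\{j\in J:\psi_j=c\}$, with weights $\Delta_j$.

On a level set in property 3, $\varepsilon_j+\psi_j$ is therefore distributed as $2(Z_t-t)$ for some $t\in[0,1]$. On the level set $\psi_j=0$, it has modulus $1\le\kappa_p$. So the step function equal to $\varepsilon_j+\psi_j$ on item $j\in J$, and zero elsewhere, has $L^q$ norm at most $\kappa_p|I_\alpha|^{1/q}$.

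Multiply Eqn.10 by $1+\varepsilon_j\psi_j\ge0$ and sum over $J$. By Eqn.11, property 2 and Hölder's inequality,
$$2e(2N+1)\le\sum_{j\in J}(\varepsilon_j+\psi_j)(d_j-\sigma_j\Delta_j)\le\sum_{j\in J}(\varepsilon_j+\psi_j)d_j\le\kappa_p|I_\alpha|^{1/q}\|\hat f_\alpha'\|_{L^p(I_\alpha)}.$$
Since $e\ge E_N(\hat f)$, letting $\delta\to0$ proves the upper bound.

**The lower bound.** Let $T$ be the piecewise linear function with $N+1$ equal periods that rises from $0$ to $1$ on a fraction $t$ of each period and falls back on the rest. Lemma 4.2 gives $E_N(T+\lambda x)\ge1/2$ for every $\lambda$.

The derivative $T'$ is distributed as $(N+1)(Z_t-t)/(t(1-t))$. On a two-point probability space, the mean-zero functions are the multiples of $Z_t-t$. So duality gives
$$\min_\lambda\|T'+\lambda\|_p=\frac{N+1}{\|Z_t-t\|_{L^q}}.$$
Dividing and taking the supremum over $t$ completes Eqn.4. ∎

### A.6. Proof of Theorem 4.1

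Eqn.2 is Theorem 4.2 with $p=3/2$. It gives $E_N(\hat f)\le L/(4N+2)$ for $L$-Lipschitz $\hat f$. With $h=1/(2N+1)$, the sawtooth $L\,\mathrm{dist}(x,2h\mathbb Z)$ has $2N+1$ alternating increments of size $Lh$. Lemma 4.2 gives equality.

For $n_s=2$, the networks are the step functions with at most $N$ jumps. Using $N+1$ equal pieces gives error at most $L/(2N+2)$. The target $Lx$ forces this error on the longest piece.

By Eqn.3, error less than $\epsilon$ is possible for all targets exactly when $L/(4N+2)<\epsilon$ for $n_s\ge3$, and exactly when $L/(2N+2)<\epsilon$ for $n_s=2$. Solving for $N$ finishes the proof. ∎

## B. Proofs of Section 5

### B.1. Proof of Corollary 5.1

We use Korneichuk's method of intermediate approximation. Let $h=1/(2N+1)$, and take a supporting line $\omega(t)\le c+Lt$ with $c,L\ge0$ and equality at $h$. The function $\hat f_1(x)=\min_{y\in[0,1]}(\hat f(y)+L|x-y|)$ is $L$-Lipschitz and satisfies $\hat f-c\le\hat f_1\le\hat f$. Thus
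$$E_N(\hat f)\le c/2+E_N(\hat f_1)\le(c+Lh)/2=\omega(h)/2.$$
By subadditivity, $\omega(\mathrm{dist}(x,2h\mathbb Z))$ belongs to the class. It attains the bound by Lemma 4.2. ∎

### B.2. Proof of Corollary 5.2

First, $E_n(P)=0$ for every polynomial $P$ of degree at most $n$, by the argument of Mhaskar (1996). The smooth unit $\phi(x)=x/\sqrt{1+x^2}$ is analytic and not a polynomial, so all its derivatives are nonzero at some $x_0$. For $j\le n$, as $h\to0$,
$$h^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji\phi(x_0+ihx)\to\phi^{(j)}(x_0)\,x^j$$
uniformly on $[0,1]$. Together these sums use only $n$ nonconstant units.

Given $\eta>0$, choose $P$ of some degree $n$ with $\|(\hat f-P)'\|_1\le\eta$. Theorem 4.2 gives
$$E_N(\hat f)\le E_{N-n}(\hat f-P)\le\frac{\eta}{2(N-n)+1}.$$
So $NE_N(\hat f)\to0$.

If a step function with $N$ jumps has error $e$, then $N+1$ intervals of length $2e$ cover the range of $\hat f$. This gives the second claim. ∎

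### B.3. Proof of Theorem 5.1

We use two classical facts, due to Favard and to Akhiezer and Krein (see Korneichuk, 1991).

- The mean-zero periodic $s$-th integral of $\mathrm{sign}\sin(\Lambda x)$ has alternating extrema $\pm\mathcal K_s\Lambda^{-s}$ at spacing $\pi/\Lambda$.
- A periodic function in $\mathcal W^{s,\infty}$ whose $s$-th derivative is bounded by $1$ is within $\mathcal K_s\Lambda^{-s}$ of a trigonometric polynomial of the same period with frequencies $|\omega|<\Lambda$.

Take $\Lambda=\pi(2N+1)$ in the first fact and translate an extremum to $0$. Lemma 4.2 gives the lower bound $\mathcal K_s(\pi(2N+1))^{-s}$.

The upper bound uses Poisson summation, as in the theory of multiquadrics on a grid (Buhmann, 2003). Fix $0<\eta<1/2$. For a large integer $M$, put
$$\Omega=2\pi M,\qquad A=(s+4)/\eta,\qquad b=A\log M/\Omega.$$
Let $V$ be the span of $1$ and the units in Eqn.1 with this $b$ and centers $j/M\in[-\eta,1+\eta]$. Its elements use at most $(1+2\eta)M+1$ groups. Constants below may depend on $s$ and $\eta$.

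**Step 1: High frequencies.** We show that for $\sqrt M\le\omega\le(1-\eta)\Omega$, the function $e^{i\omega x}$ is within $O(M^{-s-2})$ of $V+iV$ on $[0,1]$. With $K_0,K_1$ the modified Bessel functions, the kernel
$$\Psi(x)=\frac{b+i\tau x}{(x^2+b^2)^{3/2}}\quad\text{has Fourier transform}\quad\widehat\Psi(\xi)=2|\xi|K_1(b|\xi|)+2\tau\xi K_0(b|\xi|).$$
Choose $\tau=(K_1/K_0)(b(\Omega-\omega))$, so that $\widehat\Psi(\omega-\Omega)=0$. Here $\tau$ is positive and bounded, because $b(\Omega-\omega)\ge1$. Poisson summation gives
$$\sum_{j\in\mathbb Z}e^{i\omega j/M}\Psi(x-j/M)=M\sum_{n\in\mathbb Z}\widehat\Psi(\omega+n\Omega)\,e^{i(\omega+n\Omega)x}. \tag{12}$$
From $yK_1(y)\ge e^{-y}$ we get $\widehat\Psi(\omega)\ge2b^{-1}M^{-(1-\eta)A}$. The term $n=-1$ vanishes. All other terms have $|\omega+n\Omega|\ge\Omega$, and their values of $|\widehat\Psi|$ sum to $O(\Omega M^{-A})$. After division by $M\widehat\Psi(\omega)$, Eqn.12 therefore equals $e^{i\omega x}+O(M^{-s-3})$.

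To truncate the sum, fix a smooth $\chi$ equal to $1$ on $[-\eta/2,1+\eta/2]$ and supported in $[-\eta,1+\eta]$. For $x\in[0,1]$, each derivative of $R(t)=(1-\chi(t))\Psi(x-t)$ is bounded in $L^1(\mathbb R)$, uniformly in $x,\omega,M$. Since $\mathrm{dist}(\omega,\Omega\mathbb Z)\ge\sqrt M$, for every fixed $l\ge2$,
$$\sum_je^{i\omega j/M}R(j/M)=M\sum_n\widehat R(n\Omega-\omega)=O(M^{1-l/2}).$$
Taking $l$ large, we may insert $\chi(j/M)$ on the left of Eqn.12 and keep the normalized error $O(M^{-s-3})$. Multiplying by $i\omega$ and integrating proves the claim.

**Step 2: Low frequencies.** For $|\omega|\le\sqrt M$, the Taylor polynomial of $e^{i\omega x}$ of degree $\lceil6\sqrt M\rceil$ has error at most $2^{-6\sqrt M}$ on $[0,1]$. By Appendix B.2, any combination of these polynomials costs $O(\sqrt M)$ groups.

**Step 3: General targets.** Subtract the Taylor polynomial of $\hat f$ at $0$ of degree $s-1$; it is absorbed in Step 2. The derivatives of order below $s$ now vanish at $0$ and are bounded by $1$.

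Extend $\hat f$ to $[1,1+T]$ by $P(x)\chi_0((x-1)/T)$. Here $P$ is its Taylor polynomial of degree $s-1$ at $1$, and $\chi_0$ is a fixed smooth function equal to $1$ near $0$ and to $0$ near $1$. The $s$-th derivative of this piece is $O(1/T)$. For a fixed large $T=T(s)$, we thus obtain a uniformly bounded periodic extension whose $s$-th derivative is bounded by $1$.

Apply the second classical fact with $\Lambda=(1-\eta)\Omega$. The resulting trigonometric polynomial has $O(M)$ bounded coefficients. Taking real parts in Steps 1 and 2 gives a network with $(1+2\eta)M+O(\sqrt M)$ groups and error at most
$$\frac{\mathcal K_s}{(2\pi(1-\eta)M)^s}+O(M^{-s-1}).$$
Let $M\to\infty$ and then $\eta\to0$. ∎
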